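# The Exact Minimax Risk of Matrix Completion With Covariate Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines the minimax mean squared error of noisy matrix completion up to a factor $1+o(1)$. The target is a sum of covariate effects and a low-rank matrix, and the probabilities of observation may be unknown functions of covariates. No lower bound is placed on the singular values. For incoherent matrices, and for all matrices whose entries are small relative to the noise, the risk equals a Cramér–Rao bound in which each hidden factor is replaced by a least favorable row covariate and a least favorable column covariate. Under uniform missingness this is the noise variance times the number of parameters per observation. That formula needs no incoherence if every row and column has signal-to-noise ratio at most one, and the threshold one is sharp. For tall matrices we also find the risk above the threshold, where it is given by an extremal problem for Poisson designs. These results yield the exact value of covariate information. The estimator that attains the bounds is not computationally efficient.

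**KEYWORDS:** Cramér–Rao bound; Exact minimax constant; Low-rank estimation; Missing at random; Phase transition; Weak factors

## 1. Introduction

Matrix completion asks for the entries of a large low-rank matrix when a random subset of them is observed with noise. Its minimax theory is known up to constants. Consider an $n_1\times n_2$ matrix of rank $r$ with entries bounded by $a$, noise level $\sigma$, and uniform observation probability $\theta$. In units of $r/\{\theta(n_1\wedge n_2)\}$, Koltchinskii, Lounici, and Tsybakov (2011) placed the minimax mean squared error (MSE) between multiples of $(\sigma\wedge a)^2$ and $(\sigma\vee a)^2\log(n_1+n_2)$. Klopp (2015) and Liu and Weng (2024) removed the logarithm.

Rates are too coarse for a basic question about covariates. Mao, Chen, and Wong (2019) studied the model $A=X\beta+B$, with row covariates $X$, a low-rank $B$, and missingness depending on $X$. They asked whether using $X$ improves the completion. Since the rates with and without $X$ agree, they compared the constants in two upper bounds. This does not tell us what the best procedure gains. Moreover, their bound under logistic missingness does not vanish for square matrices.

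Later work improved the rates under heterogeneous missingness (Wang et al. 2021), developed inference with covariates (Ma et al. 2025), and allowed covariates on both sides (Agarwal, Choi, and Yuan 2026). The question above, however, requires the minimax risk with its constant. To our knowledge this has not been found for bounded matrices, even with no covariates and uniform missingness.

There is a natural candidate. Candès and Plan (2010) computed the error of an oracle that knows the singular subspaces. Chen et al. (2019) attained it under uniform missingness, for incoherent, well-conditioned matrices with strong singular values. For complete data, Donoho and Gavish (2014) proved the corresponding lower bound, and Gavish and Donoho (2017) found the optimal shrinker at fixed rank. A minimax theorem for completion must also cover factors too weak to be estimated consistently, and factors concentrated on about $1/\theta$ rows or columns. Both kinds contribute at the leading order.

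We obtain three results.

- Under covariate-dependent missingness, the minimax risk is a worst-case Cramér–Rao bound (Theorem 1). Neither weak factors nor unknown probabilities add to it.
- Under uniform missingness, concentrated factors add nothing as long as the signal does not exceed the noise. Beyond that point the Cramér–Rao formula fails, and for tall matrices we determine what replaces it (Theorem 2).
- Under uniform missingness and the conditions for the Cramér–Rao formula, $m$ row covariates remove the fraction $mn_1/\{(m+r)(n_1+n_2)\}$ of the minimax risk (Corollary 2).

The upper bounds come from alternating ridge regressions that receive a little advice about $A$. Validation then removes the advice. Several ingredients are borrowed. The error recursion has the form of state evolution for message passing under a prior (Kabashima et al. 2016; Behne and Reeves 2022). Starting such a recursion with vanishing side information follows Deshpande, Abbe, and Montanari (2017). Our random labels resemble the color coding used by Hopkins and Steurer (2017), and the leave-one-out identity for ridge regression appears in Mourtada and Rosasco (2022). The new steps are to run the recursion for every fixed matrix, coherent or not, and to bound its fixed point sharply.

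Section 2 gives the model and Section 3 the estimator. The minimax theorems are in Section 4, and their consequences for covariates are in Section 5. Section 6 lists what remains open. All proofs are in the supplementary material that follows it.

## 2. Model and Benchmark

We observe $Y_{ij}=A_{ij}+\epsilon_{ij}$ when $\omega_{ij}=1$. The probabilities $\theta_{ij}=\mathsf P(\omega_{ij}=1)$ may depend on covariates, which are nonrandom. Write $\Theta=(\theta_{ij})$, $\theta_L=\min\theta_{ij}$, and $n=n_1+n_2$. Given $X\in\mathbb R^{n_1\times m_1}$ and $Z\in\mathbb R^{n_2\times m_2}$, the model is
$$A=X\beta+\tilde\beta Z^\top+B,\qquad \operatorname{rank}(B)\le r,\qquad \max_{i,j}|A_{ij}|\le\log n. \tag{1}$$
Either covariate matrix may be absent. The case $m_2=0$ is the decomposition of Mao, Chen, and Wong (2019), since requiring $B$ to be orthogonal to $X$ does not change the set of matrices. Put $k=r+m_1+m_2$.

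Let $\mathcal C(\cdot)$ denote a column space and $P_X$ the projection onto $\mathcal C(X)$. The *leverages* of a subspace are the diagonal entries of its projection. We consider three subclasses of (1):

- $\mathcal A_\infty(a)$: every entry is at most $a$ in absolute value.
- $\mathcal A_2(a)$: every row and every column has mean square at most $a^2$.
- $\mathcal A_{\rm inc}$: the leverages of $\mathcal C(A)$ and $\mathcal C(A^\top)$ are at most $\theta_L/\log^6n$.

The first is the class of Koltchinskii, Lounici, and Tsybakov (2011). The second is modeled on Condition C3 of Mao, Chen, and Wong (2019). The third imposes a weak form of incoherence. The minimax risk is
$$\mathcal R(\mathcal A)=\inf_{\hat A}\sup_{A\in\mathcal A}\frac{\mathsf E\|\hat A-A\|_F^2}{n_1n_2},$$
where the estimator may use $X$, $Z$, $\sigma$, and $\Theta$.

For a subspace $\mathcal U\subset\mathbb R^{n_1}$ with orthonormal basis $O$, define
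$$\Gamma_1(\mathcal U)=\sum_{j=1}^{n_2}\operatorname{tr}\{(O^\top\Theta_{\cdot j}O)^{-1}\},\qquad \Theta_{\cdot j}=\operatorname{diag}(\theta_{1j},\dots,\theta_{n_1j}).$$
Then $\sigma^2\Gamma_1(\mathcal U)$ is the Cramér–Rao bound for regressing every column on known covariates that span $\mathcal U$. Let $\Gamma_1^*$ be the maximum of $\Gamma_1(\mathcal U)$ over all $\mathcal U\supset\mathcal C(X)$ of dimension $m_1+r$. Define $\Gamma_2^*$ in the same way from $\Theta^\top$ and $Z$. Our benchmark is
$$\Gamma=\Gamma_1^*+\Gamma_2^*. \tag{2}$$
To evaluate it, put $R_1=\max_i\sum_j\theta_{ij}^{-1}$ and $R_2=\max_j\sum_i\theta_{ij}^{-1}$.

**Proposition 1.** If $\theta_{ij}\equiv\theta$, then $\Gamma=\{(m_1+r)n_2+(m_2+r)n_1\}/\theta$. Under Conditions C2–C4 of Section 4,
$$\{1-o(1)\}\{\Gamma_1(\mathcal C(X))+rR_1\}\le\Gamma_1^*\le\sum_{i,j}\frac{(P_X)_{ii}}{\theta_{ij}}+rR_1,$$
and likewise for $\Gamma_2^*$. The two bounds agree if $m_1=0$, or if $X$ consists of indicators of groups that determine the rows of $\Theta$.

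## 3. Estimation

Fix a small $\delta>0$. Condition C4 below partitions the rows into strata $s$ and the columns into strata $t$, with $\theta_{ij}$ nearly constant on each $s\times t$. We describe the estimator for known $\Theta$. Section S5 treats unknown $\Theta$.

### 3.1. Sample Splitting and a Pilot Estimator

From $Y_{ij}$ one can generate three independent Gaussian variables with mean $A_{ij}$ and variances $\sigma^2/\delta$, $\sigma_*^2=\sigma^2/(1-2\delta)$, and $\sigma^2/\delta$. This is possible because their precision-weighted mean is sufficient and is distributed as $Y_{ij}$ (cf. Nemirovski 2000). We use the three copies on three sets of observed positions.

The set $\Omega_1$ retains each observed position with probability $\delta$. Given $\Omega_1$, positions are observed independently, with known probabilities at least $(1-\delta)\theta_{ij}$. By thinning we can therefore form $\Omega_2$ so that, given $\Omega_1$, it contains the positions independently with probabilities
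$$\pi_{ij}=\pi_{st}=(1-2\delta)\min_{s\times t}\theta,\qquad (i,j)\in s\times t.$$
Given $\Omega_1$ and $\Omega_2$, each position is still observed with probability at least $\delta\theta_{ij}$. We thin again to obtain $\Omega_3$, with constant conditional probability $\delta\theta_L/2$.

To *round* a matrix is to clip its entries to $[-\log n,\log n]$ and round them toward zero to multiples of $n^{-2}$. The pilot $A^0$ is the least squares fit to the first sample among the roundings of all matrices of rank at most $k$. Put $D=A-A^0$.

### 3.2. Alternating Regressions With Advice

Here $\omega_{ij}$ and $Y_{ij}$ refer to the second sample, and the unit of measurement is $\sigma_*$. Write $A=FG^\top$, where $F$ and $G$ have full column rank and rows $f_i^\top$ and $g_j^\top$.

The procedure has a tuning parameter, called the *advice*. We specify its ideal value now and search over all values in Section 3.3. Everything is stated for columns, and rows are treated symmetrically. Set
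$$\nu=\frac{\theta_L(n_1\wedge n_2)}{r},\qquad \eta=\log^{-4}n,\qquad L=\Big\lceil\frac{\log(4/\eta)}{\log(1+\delta)}\Big\rceil,\qquad T=\lceil L/\delta\rceil .$$

1. Column $j$ is *heavy* if $\sum_iD_{ij}^2>\nu^{-1/4}n_1$, and *light* otherwise. The advice names the heavy columns and gives their $g_j$. Let $t^\circ$ be the set of light columns in $t$.

2. Within $t^\circ$, regress $g_j$ on the covariates $Z$, with fitted values $\bar g_j$. Write
$$g_j=\bar g_j+\Lambda_tv_j,\qquad \sum_{j\in t^\circ}v_jv_j^\top=|t|I,$$
with $\Lambda_t$ of full column rank. The advice gives $\Lambda_t$ and the regression coefficients. For rows we write $f_i=\bar f_i+\Lambda_su_i$.

3. Each column independently draws a *label*. It is $0$ with probability $\eta$ and is otherwise uniform on $\{1,\dots,T\}$. Heavy columns discard their labels. A light column is relabeled $0$ if its leverage in $(g_j)_{j\in t^\circ}$ or $(v_j)_{j\in t^\circ}$ exceeds $\nu^{1/2}r/n_2$. The advice names the columns with label $0$ and gives their $g_j$. The *block* $t_b$ consists of the columns of $t^\circ$ with label $b$.

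For $S\subset\{1,\dots,T\}$ with $|S|\le L$, and a nonzero label $b\notin S$, we define estimates $\hat g_j^S$ for $j\in t_b$. They use no second-sample entry whose row or column has a label in $S$. We refer to each such computation as a *call*.

If $|S|=L$, put $\tilde g_j=\bar g_j$. Otherwise let $\mathcal I$ be the set of light rows with labels outside $S\cup\{b\}$. For $i\in\mathcal I$, take $\hat f_i=f_i$ if the label is $0$, and $\hat f_i=\hat f_i^{S\cup\{b\}}$ if not. Define
$$\hat q_s=\sum_{i\in\mathcal I\cap s}\hat f_i\hat f_i^\top,\qquad Q=\sum_s\pi_{st}\hat q_s,\qquad H_j=\sum_{i\ {\rm heavy}}\omega_{ij}f_if_i^\top,$$
and $P_j=\{I+\Lambda_t^\top(Q+H_j)\Lambda_t\}^{-1}$. The ridge estimate is
$$\tilde g_j=\bar g_j+\Lambda_tP_j\Lambda_t^\top\Big[\sum_{i\in\mathcal I}\hat f_i\{\omega_{ij}(Y_{ij}-A^0_{ij})+\pi_{ij}(A^0_{ij}-\hat f_i^\top\bar g_j)\}+\sum_{i\ {\rm heavy}}\omega_{ij}f_i(Y_{ij}-f_i^\top\bar g_j)\Big]. \tag{3}$$

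Each call ends with two corrections. First, the advice replaces $\tilde g_j$ by $g_j$ for a few outlying columns, specified in Lemma 3. Second, it supplies the coefficients of the least squares regression of $g_j$ on $\tilde g_j$ within $t_b$. The fitted values are the $\hat g_j^S$.

The output is $\hat F\hat G^\top$. It is formed from the calls with $S=\emptyset$ and from the factors given in steps 1 and 3.

### 3.3. Selection

Let the advice range over all values that name at most $3\eta n$ rows and columns, counted with multiplicity. The rounded outputs, together with the zero matrix, form a finite list $\mathcal L$ that is computed without knowledge of $A$. The estimator $\hat A_\delta$ is the least squares fit to the third sample within $\mathcal L$.

## 4. Asymptotic Minimax Risk

All limits are taken as $n\to\infty$, with $a$ and $\sigma$ fixed and positive. We use the following conditions.

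**C1.** The errors are independent $N(0,\sigma^2)$, with $\sigma$ known. The $\omega_{ij}$ are mutually independent and independent of the errors.

**C2.** We have $r\ge1$ and $m_1+m_2=O(r)$. The matrices $X$ and $Z$ have full column rank. For some fixed $c$, their leverages are $O(r\log^cn/n_1)$ and $O(r\log^cn/n_2)$.

**C3.** We have $\max\theta_{ij}\le\kappa\theta_L$ for a constant $\kappa$, and $\nu$ grows faster than every power of $\log n$.

**C4.** For each $\delta>0$ there is $c_\delta>0$ with the following property. For large $n$, the rows and columns can be partitioned into strata with $|s|\ge c_\delta n_1$ and $|t|\ge c_\delta n_2$, such that $\max_{s\times t}\theta\le(1+\delta)\min_{s\times t}\theta$.

**C5.** For each fixed $\delta$, one can compute from $\Omega_1$ estimates such that $\max|\hat\theta_{ij}/\theta_{ij}-1|\le\zeta=(n\theta_L)^{-1/2}\log n$ with probability $1-O(n^{-3})$.

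The minimax MSE is of order $1/\nu$, so C3 asks only a little more than consistency. It holds if $\nu\ge n^{0.01}$, for example, and it permits growing rank and vanishing probabilities. The leverage bounds in C2 are used only for the lower bound. Condition C4 describes a mechanism that depends continuously on a fixed number of row and column attributes. Condition C5 is needed only when $\Theta$ is unknown.

**Theorem 1.** Assume C1–C4. Let $\mathcal A$ be $\mathcal A_{\rm inc}$, or $\mathcal A_\infty(a)$ with $4\kappa a^2<\sigma^2$. Then
$$\mathcal R(\mathcal A)=\{1+o(1)\}\frac{\sigma^2\Gamma}{n_1n_2}. \tag{4}$$
For each small $\delta$, the maximal risk of $\hat A_\delta$ is at most $1+C_0\delta+o(1)$ times this value, where $C_0$ is an absolute constant. Under C5, the same is true of a version of $\hat A_\delta$ that does not use $\Theta$.

A hidden factor therefore costs exactly as much as one worst-case row covariate and one worst-case column covariate. Without covariates, (4) is asymptotic to $\sigma^2r(R_1+R_2)/(n_1n_2)$. The risk is then set by the harmonic means of the probabilities in the worst row and the worst column.

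We next consider the logistic mechanism of Mao, Chen, and Wong (2019):
$$\operatorname{logit}\theta_{ij}=c_n+(1,\tilde x_i^\top)\gamma_j,\qquad c_n\le0. \tag{5}$$
Here $\tilde x_i$ holds a fixed number of observed covariates, while $c_n$ and the $\gamma_j$ are unknown.

**Corollary 1.** Let $(\tilde x_i)$ and $(\gamma_j)$ be iid sequences with compact supports, the former with a nonsingular covariance matrix. Assume C1, C2, the growth condition on $\nu$, and $n_2=O(n_1)$. Then C3–C5 hold for almost all such sequences. Hence (4) is attained under (5) without knowledge of the mechanism.

Under uniform missingness we can locate the point at which (4) stops being true. For $\alpha>0$ define
$$\Psi_r(\alpha)=\sup\ \operatorname{tr}\{\mathsf EH\cdot\mathsf E(I+H)^{-1}\},\qquad H=\sum_lN_lh_lh_l^\top. \tag{6}$$
The supremum is over finite sets of vectors $h_l\in\mathbb R^r$ with $|h_l|^2\le\alpha$, and independent Poisson variables $N_l$ with arbitrary means $\lambda_l$.

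**Theorem 2.** Assume C1–C3 and $\theta_{ij}\equiv\theta$.

(a) If $a\le\sigma$, then both $\mathcal R(\mathcal A_\infty(a))$ and $\mathcal R(\mathcal A_2(a))$ equal
$$\{1+o(1)\}\,\sigma^2\,\frac{(m_1+r)n_2+(m_2+r)n_1}{n_1n_2\theta}.$$
If $a>\sigma$, the same expression with $a^2$ in place of $\sigma^2$ is an upper bound.

(b) Suppose that $m_2=0$, $r$ is fixed, $n_1/n_2\to\infty$, and $\theta\to0$. Then, for every $a$,
$$\mathcal R(\mathcal A_2(a))=\{1+o(1)\}\frac{\sigma^2\Psi_r(a^2/\sigma^2)}{n_2\theta}.$$

**Proposition 2.**

(a) $\Psi_r(\alpha)=r$ for $\alpha\le1$, and $\Psi_r(\alpha)>r$ for $\alpha>1$.

(b) $\Psi_r\ge r\Psi_1$, and $\Psi_1(\alpha)=\sup_\lambda\mathsf E\{\lambda\alpha/(1+\alpha N)\}$ with $N\sim{\rm Poisson}(\lambda)$.

(c) For $\alpha\ge1$, $\ \alpha/e\le\Psi_r(\alpha)/r\le\alpha/e+2+2\log\alpha$.

Thus the condition $a\le\sigma$ cannot be weakened for $\mathcal A_2(a)$. Below the threshold, strong factors spread over all rows and columns are least favorable. Above it, in a tall matrix, factors supported on about $1/\theta$ columns are strictly harder. For large $a/\sigma$, the noise variance in the Cramér–Rao formula is replaced, to first order, by $a^2/e$.

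## 5. The Value of Covariate Information

Let $m_2=0$ and $m=m_1\ge1$. A statistician who does not see $X$ knows only that $A$ has rank at most $m+r$. Let $\mathcal R_0$ be the minimax risk over the corresponding class with that rank and no covariates. Define the *gain* as $1-\mathcal R/\mathcal R_0$, and put
$$\bar R=\frac1m\sum_{i,j}\frac{(P_X)_{ii}}{\theta_{ij}}\le R_1.$$
Applying Section 4 to both problems, and using Proposition 1, gives the following.

**Corollary 2.** Under the conditions of Theorem 1 or Theorem 2(a), the gain is
$$1-\frac{\Gamma_1^*+rR_2}{(m+r)(R_1+R_2)}+o(1).$$
Up to $o(1)$, it lies between
$$\frac{m}{m+r}\Big(1-\frac{\bar R}{R_1+R_2}\Big)\qquad\text{and}\qquad\frac{m}{m+r}.$$
It equals the lower value when $X$ consists of group indicators that determine the missingness. Under uniform missingness it equals
$$\frac{m}{m+r}\cdot\frac{n_1}{n_1+n_2}+o(1).$$

Corollary 2 compares the best procedure that uses $X$ with the best one that does not. For square matrices with $m=20$ and $r=10$, the values simulated by Mao, Chen, and Wong (2019), the limiting gain under uniform missingness is one third.

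Heterogeneity gives covariates a second advantage. An unobserved factor can sit in the least observed rows, at cost $R_1$, whereas a known covariate costs at most the average $\bar R$. In the setting of Theorem 2(b), the limiting gain is $1-\Psi_r/\Psi_{r+m}$ at every signal level.

## 6. Concluding Remarks

We have found the exact minimax risk of matrix completion with covariates in the regimes of Theorems 1 and 2. The results describe statistical limits. Because $\hat A_\delta$ searches an exponentially long list, we report no numerical study, and we do not claim that the constants are attainable in polynomial time.

Three other questions remain open. For coherent matrices with a large signal, we have the exact risk only in the tall, uniform case. We do not know whether $\Psi_r=r\Psi_1$ for all $\alpha$. Finally, the condition $4\kappa a^2<\sigma^2$ in Theorem 1 is only sufficient.

## Supplementary Material: Proofs

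### S1. Preliminaries

Constants $C$ may depend on $\delta$ and on the constants in the conditions, but not on $A$. "With high probability" (whp) means with probability $1-O(n^{-10})$.

The symbol $\xi$ denotes a *negligible* sequence, one with $\xi\log^cn\to0$ for all $c$. It may change from line to line. Negative powers of $\nu$ are negligible. Since $L$ and $T$ are $O(\log\log n)$, the number of calls, which is at most $CT2^T$, is bounded by a power of $\log n$.

We use the matrix Bernstein inequality (Tropp 2012) in the following form. Let $W_i\succeq0$ be independent, of dimension at most $n$, with $\|W_i\|\le b$ and $\|\sum\mathsf EW_i\|\le\mu$. Then whp
$$\Big\|\sum(W_i-\mathsf EW_i)\Big\|\le C\big(\sqrt{b\mu\log n}+b\log n\big). \tag{7}$$
Also, if $W\succ0$ and $O$ is a basis of $\mathcal U$, then
$$y^\top O(O^\top WO)^{-1}O^\top y=\max_{x\in\mathcal U}\,(2x^\top y-x^\top Wx). \tag{8}$$
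Hence $O(O^\top WO)^{-1}O^\top$ increases with $\mathcal U$ and is at most $W^{-1}$.

**Lemma 1.** Let the entries of $M(y)$, $y\in\mathbb R^p$, be ratios of polynomials of degree at most $n^c$, where $c\ge1$ and $p\le n^3$. Then the rounding of $M(y)$ takes at most $n^{Ccp}$ values.

*Proof.* The rounding is determined by the signs of $n^5$ polynomials of degree at most $n^c$. Any $q\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $(8edq/p)^p$ sign patterns in $\{-,0,+\}^q$ (Warren 1968; Alon 1995). ∎

**Lemma 2.** Let positions be sampled independently with probabilities $p_{ij}$, with Gaussian noise of bounded variance $\varsigma^2$. Put $\|M\|_p^2=\sum p_{ij}M_{ij}^2$. The least squares choice $\hat M$ from a fixed list $\mathcal L$ of rounded matrices satisfies, whp,
$$\|\hat M-A\|_p^2\le(1+3\delta)\min_{M\in\mathcal L}\|M-A\|_p^2+C\log^2n\,\log(n|\mathcal L|).$$

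*Proof.* Let $\Delta=M-A$, and let $U_M$ be the residual sum of squares of $M$ minus that of $A$. For $\lambda=\pm c/\log^2n$ with $c$ small,
$$\log\mathsf Ee^{\lambda U_M}\le\sum p_{ij}\big[\exp\{(\lambda+2\lambda^2\varsigma^2)\Delta_{ij}^2\}-1\big]\le(\lambda+\delta|\lambda|)\|\Delta\|_p^2.$$
A union bound gives $|U_M-\|\Delta\|_p^2|\le\delta\|\Delta\|_p^2+C\log^2n\log(n|\mathcal L|)$ for all $M\in\mathcal L$. The claim follows. ∎

The pilot is chosen from a family with $kn$ real parameters. Lemmas 1 and 2 therefore give, whp,
$$\|D\|_F^2\le Crn\log^3n/\theta_L. \tag{9}$$
Consequently at most a fraction $C\nu^{-3/4}\log^3n$ of the rows, and of the columns, are heavy.

We next bound the list of Section 3.3. The discrete part of the advice has at most $\exp(C\eta n\log n)$ values. Its real part consists of at most $3\eta n$ vectors and a polylogarithmic number of matrices with at most $k^2$ entries. Since $k/n$ is negligible, there are at most $C\eta rn$ real coordinates.

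The output is a rational function of these coordinates. By Cramer's rule, each of the $L$ levels multiplies its degree by at most $Cn^2$. Lemma 1 gives
$$\log|\mathcal L|\le C\eta rnL\log n=o(rn/\log^2n).$$
Lemma 2, applied conditionally on the first two samples and the labels, now shows that whp
$$\|\hat A_\delta-A\|_F^2\le(1+3\delta)\min_{M\in\mathcal L}\|M-A\|_F^2+o(rn/\theta_L). \tag{10}$$

The loss never exceeds $4n_1n_2\log^2n$, so the exceptional events contribute $o(1)$ to its expectation. Also $\Gamma\ge rn/(\kappa\theta_L)$, and rounding increases the Frobenius error by at most $1/n$. It therefore suffices to bound the error of $\hat F\hat G^\top$ under the ideal advice. We may assume $A\ne0$. In Sections S2–S4 we use the unit $\sigma_*$ and condition on a first sample satisfying (9).

### S2. One Regression Step

Let $\rho_t=\sum_{j\in t^\circ}g_jg_j^\top$, and let $\rho_{t,0}$ be the part of this sum with label $0$. Define $\rho_s$ and $\rho_{s,0}$ likewise. Note that $|t|\Lambda_t\Lambda_t^\top\preceq\rho_t$.

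Leverages sum to at most $k$, so only $\xi n_2$ columns are relabeled. The others have leverages at most $\nu^{-1/2}$. Apply (7) to their label indicators, after whitening on the range of the relevant Gram matrix. The block Gram matrices have a common mean, which is at most $(1-\eta)/T$ times the total. Hence whp, for all $t$ and $b\ge1$,
$$|t_b|\le\Big(1-\frac\eta2\Big)\frac{|t|}{T},\qquad \sum_{j\in t_b}v_jv_j^\top\preceq\Big(1-\frac\eta2\Big)\frac{|t|}{T}I,\qquad \sum_{j\in t_b}g_jg_j^\top\succeq\frac{\rho_t-\rho_{t,0}-\xi\rho_t}{T}. \tag{11}$$
The same holds for rows, and at most $2\eta n$ labels are $0$. Condition on such labels.

For a list $q=(q_s)$ of positive semidefinite matrices, define
$$\bar P_t(q)=\mathsf E\Big\{I+\Lambda_t^\top\Big(\sum_s\pi_{st}q_s+H_j\Big)\Lambda_t\Big\}^{-1},\qquad \mathcal E_t(q)=\Big(1-\frac\eta4\Big)|t|\,\Lambda_t\bar P_t(q)\Lambda_t^\top.$$
These do not depend on the choice of $j\in t$. The map $\mathcal E_t$ is continuous, decreasing, and convex in the order $\preceq$. It satisfies $\mathcal E_t(q)\preceq(1-\eta/4)\rho_t$. Define $\mathcal E_s$ symmetrically.

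The *error* of a call is $\sum_{j\in t_b}(g_j-\hat g_j^S)(g_j-\hat g_j^S)^\top$. Because each call ends with a least squares fit,
$$\sum_{j\in t_b}\hat g_j^S(g_j-\hat g_j^S)^\top=0. \tag{12}$$
For the same reason, the error is at most $\sum_{j\in t_b}(g_j-\tilde g_j)(g_j-\tilde g_j)^\top$.

**Lemma 3.** In a call with $|S|<L$, one can choose the outlying columns so that, whp, there are at most $\xi n_2$ of them and the error is at most $\mathcal E_t(\hat q)/T$.

*Proof.* The advice chosen for a call will depend only on $A$ and on the entries that call may use. The inputs $\hat f_i$ are therefore independent of the entries in the columns of $t_b$. Condition on these inputs.

The row version of (12) gives $\sum_{i\in\mathcal I}\pi_{ij}\hat f_if_i^\top=Q$. Hence the bracket in (3) equals $(Q+H_j)\Lambda_tv_j+w_j$, where
$$w_j=\sum_{i\in\mathcal I}\hat f_i\{(\omega_{ij}-\pi_{ij})D_{ij}+\omega_{ij}\epsilon_{ij}\}+\sum_{i\ {\rm heavy}}\omega_{ij}f_i\epsilon_{ij}.$$
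Thus $\tilde g_j-g_j=\Lambda_te_j$, where the vectors $e_j=P_j(\Lambda_t^\top w_j-v_j)$ are independent.

Given the indicators in the heavy rows, $w_j$ has mean zero and covariance at most $Q+H_j+W_j$, with $W_j=\sum_{i\in\mathcal I}\pi_{ij}D_{ij}^2\hat f_i\hat f_i^\top$. The rows in $\mathcal I$ are light, so $\sum_{j\in t_b}W_j\preceq\nu^{-1/4}n_2Q$. The pairs $(P_j,H_j)$ are distributed as a single pair $(P,H)$. Writing $\bar P=\bar P_t(\hat q)$, we obtain from (11)
$$\sum_{j\in t_b}\mathsf Ee_je_j^\top\preceq\mathsf E\Big[P\sum_{j\in t_b}\{v_jv_j^\top+\Lambda_t^\top(Q+H+W_j)\Lambda_t\}P\Big]\preceq\Big(1-\frac\eta2+\xi\Big)\frac{|t|}{T}\bar P. \tag{13}$$

Call column $j$ outlying if $|\bar P^{-1/2}e_j|^2>\nu^{1/2}r$. By (13), the expected number of outlying columns is at most $C\nu^{-1/2}n_2$. By independence, the actual number is of at most this order whp.

For the remaining columns, apply (7) to the truncated matrices $\bar P^{-1/2}e_je_j^\top\bar P^{-1/2}$. Their norms are at most $\nu^{1/2}r\le\nu^{-1/2}n_2$, so the deviation is at most $\xi n_2$. Their sum is thus at most $(1-\eta/4)(|t|/T)I$. ∎

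In total the ideal advice names at most $2\eta n+\xi n$ rows and columns. Its rounded output therefore belongs to $\mathcal L$.

### S3. Reaching a Fixed Point

Let $\chi=1-3\delta$. By Brouwer's theorem there are matrices $0\preceq q_s\preceq\rho_s$ and $0\preceq q_t\preceq\rho_t$ such that
$$E_t:=\rho_t-q_t=\mathcal E_t\big((\chi q_s)_s\big),\qquad E_s:=\rho_s-q_s=\mathcal E_s\big((\chi q_t)_t\big). \tag{14}$$
They satisfy $q_s\succeq\eta\rho_s/4$ and $q_t\succeq\eta\rho_t/4$. Put $\lambda_l=\min\{1,(1+\delta)^l\eta/4\}$, so that $\lambda_L=1$.

We claim that every call with $|S|=L-l$ has error at most $(\rho_t-\lambda_lq_t)/T$, or $(\rho_s-\lambda_lq_s)/T$ for rows. For $l=0$ this follows from the second bound in (11).

Suppose the claim holds for $l$, and consider a column call with $|S|=L-l-1$. It uses $T'\ge(1-\delta)T$ blocks of each row stratum, together with the rows of label $0$. By (12), the Gram matrix of the estimates in a block is the true Gram matrix minus the error. Hence (11) gives
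$$\hat q_s\succeq\rho_{s,0}+\frac{T'}{T}(\lambda_lq_s-\rho_{s,0}-\xi\rho_s)\succeq(1-2\delta)\lambda_lq_s\succeq\lambda_{l+1}\chi q_s.$$
The middle inequality uses $\lambda_lq_s\succeq(\eta/4)^2\rho_s$. By Lemma 3, monotonicity, and convexity, $T$ times the error is at most
$$\lambda_{l+1}E_t+(1-\lambda_{l+1})\mathcal E_t(0)\preceq\rho_t-\lambda_{l+1}q_t.$$
Row calls are symmetric, so the claim is proved.

Let $E_{\rm r}=\sum_sE_s$, $q_{\rm r}=\sum_sq_s$, and $q_{\rm r}^+=F^\top F-E_{\rm r}$. Thus $q_{\rm r}^+$ is $q_{\rm r}$ plus the Gram matrix of the heavy rows. Define $E_{\rm c}$, $q_{\rm c}$, and $q_{\rm c}^+$ for the columns.

The claim at $l=L$ and (12) give $\hat F^\top F=\hat F^\top\hat F\succeq q_{\rm r}^+$, and likewise for $\hat G$. Therefore
$$\begin{aligned}\|\hat F\hat G^\top-A\|_F^2&=\operatorname{tr}(F^\top F\,G^\top G)-\operatorname{tr}(\hat F^\top\hat F\,\hat G^\top\hat G)\\&\le\operatorname{tr}(q_{\rm r}^+E_{\rm c})+\operatorname{tr}(q_{\rm c}^+E_{\rm r})+\operatorname{tr}(E_{\rm r}E_{\rm c}).\end{aligned} \tag{15}$$

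### S4. Upper Bounds in Theorems 1 and 2

Put $\phi(x)=x^2/(1-x)$. This function is operator convex on $[0,1)$, since it equals $(1-x)^{-1}-1-x$.

**Lemma 4.** Let $S_0\succeq0$ be a fixed $p\times p$ matrix. Let $H=\sum\omega_ih_ih_i^\top$, with independent Bernoulli $\omega_i$ and $|h_i|^2\le\alpha$. Suppose that $\Sigma=S_0+\mathsf EH\succ0$. Put $P=(I+S_0+H)^{-1}$, $\bar P=\mathsf EP$, and $M=\bar P^{-1}-I$. Then:

(a) $\Sigma/(1+\alpha)\preceq M\preceq\Sigma$.

(b) If $\alpha\le1$, then $\operatorname{tr}(\Sigma\bar P)\le p-(1-\alpha)\operatorname{tr}\bar P-\alpha\operatorname{tr}\{S_0\phi(\bar P)\}$.

*Proof.* (a) The upper bound is Jensen's inequality. For the lower bound, let $z\sim N(0,I)$ be independent of $H$, and let $y\mid z,H\sim N\{(S_0+H)z,\,S_0+H\}$. The posterior covariance of $z$ is $P$. The vector $y-\Sigma z$ is uncorrelated with $z$ and has covariance at most $(1+\alpha)\Sigma$. Hence the estimator $\{(1+\alpha)I+\Sigma\}^{-1}y$ has error covariance at most $\{I+\Sigma/(1+\alpha)\}^{-1}$. This bounds $\bar P$ from above.

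(b) By continuity we may assume $S_0\succ0$. Let $P_{-i}\succeq P$ be $P$ with the $i$th term omitted, and put $l_i=h_i^\top Ph_i$. When $\omega_i=1$, the Sherman–Morrison formula gives $h_i^\top P_{-i}h_i=l_i+\phi(l_i)$. Since $P_{-i}$ is independent of $\omega_i$,
$$\operatorname{tr}(\mathsf EH\cdot\bar P)\le\mathsf E\sum_i\omega_i\{l_i+\phi(l_i)\}.$$
For $0\le c\le1$ we have $\phi(cx)\le c^2\phi(x)$. Together with Jensen's inequality for the spectral measure of $P$ at $h_i/|h_i|$, this gives $\phi(l_i)\le\alpha h_i^\top\phi(P)h_i$. Thus
$$\operatorname{tr}(\Sigma\bar P)\le\mathsf E\operatorname{tr}\{(S_0+H)P\}+\alpha\,\mathsf E\operatorname{tr}\{H\phi(P)\}.$$
Now use $(S_0+H)P=I-P$, $\ (S_0+H)\phi(P)=P$, and $\mathsf E\phi(P)\succeq\phi(\bar P)$. ∎

We shall also use the identities $\bar P+\phi(\bar P)=M^{-1}$ and $M\phi(\bar P)=\bar P$.

For a column stratum $t$, apply Lemma 4 at the fixed point (14), with
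$$S_0=\chi\Lambda_t^\top\Big(\sum_s\pi_{st}q_s\Big)\Lambda_t,\qquad h_i=\Lambda_t^\top f_i\quad(i\text{ heavy}).$$
Denote the resulting matrices by $\Sigma_t$, $\bar P_t$, and $M_t$. Put $\Sigma_t^+=\Lambda_t^\top q_{\rm r}^+\Lambda_t$. This matrix is positive definite, because $q_{\rm r}^+\succeq\eta F^\top F/4$. Moreover,
$$\chi\pi_{\min}\Sigma_t^+\preceq\Sigma_t\preceq\pi_{\max}\Sigma_t^+,\qquad |h_i|^2\le|t|^{-1}\sum_{j\in t}A_{ij}^2. \tag{16}$$

*The cross term.* Let $\Phi_{\rm c}=(1-\eta/4)\sum_t|t|\Lambda_t\phi(\bar P_t)\Lambda_t^\top$, and define $\Phi_{\rm r}$ likewise. The $2\times2$ matrix with diagonal $(\phi(x),1-x)$ and off-diagonal $x$ is positive semidefinite. Also $q_t\succeq(1-\eta/4)|t|\Lambda_t(I-\bar P_t)\Lambda_t^\top$. Summing over strata, we find that for every $y>0$,
$$\begin{pmatrix}\Phi_{\rm c}&E_{\rm c}\\E_{\rm c}&q_{\rm c}\end{pmatrix}\succeq0,\qquad\begin{pmatrix}yq_{\rm r}&-E_{\rm r}\\-E_{\rm r}&\Phi_{\rm r}/y\end{pmatrix}\succeq0.$$
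The trace of their product is nonnegative. Optimizing over $y$ gives
$$\operatorname{tr}(E_{\rm r}E_{\rm c})\le\{\operatorname{tr}(q_{\rm r}\Phi_{\rm c})\operatorname{tr}(q_{\rm c}\Phi_{\rm r})\}^{1/2}. \tag{17}$$
Consequently (15) is at most $\sum_t|t|V_t+\sum_s|s|V_s$, where
$$V_t=\operatorname{tr}(\Sigma_t^+\bar P_t)+\tfrac12\operatorname{tr}\{\Lambda_t^\top q_{\rm r}\Lambda_t\phi(\bar P_t)\}\le\operatorname{tr}(\Sigma_t^+M_t^{-1})-\tfrac12\operatorname{tr}\{\Sigma_t^+\phi(\bar P_t)\}, \tag{18}$$
and $V_s$ is defined symmetrically.

*Comparison with $\Gamma$.* Let $\mathcal K$ be the row space of $(I-P_Z)G$. It contains the range of every $\Lambda_t$. We have
$$F\mathcal K=\mathcal C\{A(I-P_Z)\}\subset\mathcal C(X)+\mathcal C(B).$$
Hence $\dim\mathcal K\le m_1+r$, and $\mathcal K_0=\{z\in\mathcal K:Fz\in\mathcal C(X)\}$ has codimension at most $r$ in $\mathcal K$.

Define a matrix $F^*$ by $f_i^*=f_i$ for heavy rows and
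$$f_i^*=\bar f_i+\Lambda_s\{I-(1-\eta/4)\bar P_s\}^{1/2}u_i,\qquad i\in s^\circ.$$
Its Gram matrix on $s^\circ$ is $q_s$. For $z\in\mathcal K_0$ we have $\Lambda_s^\top z=0$, and so $F^*z=Fz$. Thus $F^*\mathcal K$ lies in a subspace that is admissible in the definition of $\Gamma_1^*$.

Since $\pi_{ij}\ge\chi\theta_{ij}$, we have $\Sigma_t\succeq\chi^2(F^*\Lambda_t)^\top\Theta_{\cdot j}F^*\Lambda_t$ for $j\in t$. Also $\Sigma_t^+=(F^*\Lambda_t)^\top F^*\Lambda_t$. By (8),
$$\sum_t|t|\operatorname{tr}(\Sigma_t^+\Sigma_t^{-1})\le\chi^{-2}\Gamma_1^*. \tag{19}$$

For Theorem 1 it now suffices to show that $V_t\le(1+3\delta)\operatorname{tr}(\Sigma_t^+\Sigma_t^{-1})$. We drop the subscript $t$.

*Theorem 1, bounded class.* By (16), Lemma 4 applies with $\alpha=a^2/\sigma^2$. Part (a) gives
$$\operatorname{tr}\bar P\le\operatorname{tr}\{\Sigma\phi(\bar P)\}\le(1+\alpha)\operatorname{tr}\bar P.$$
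Adding part (b) gives $\operatorname{tr}\{\Sigma(M^{-1}-\Sigma^{-1})\}\le2\alpha\operatorname{tr}\bar P$. Since $M^{-1}\succeq\Sigma^{-1}$, (16) and (18) imply
$$V-\operatorname{tr}(\Sigma^+\Sigma^{-1})\le\Big(\frac{2\alpha}{\chi\pi_{\min}}-\frac1{2\pi_{\max}}\Big)\operatorname{tr}\bar P.$$
This is nonpositive for small $\delta$, because $4\kappa\alpha<1$.

*Theorem 1, incoherent class.* We have $\Sigma\succeq c\,\eta\theta_L\Lambda^\top F^\top F\Lambda$. The leverage bound then gives $h_i^\top\Sigma^{-1}h_i\le C\log^{-2}n$. By (7), $S_0+H\succeq(1-\delta)\Sigma$ except with some probability $\varrho=O(n^{-10})$. Since $\|\Sigma\|\le n^2$,
$$\bar P\preceq(1-\varrho)\{I+(1-\delta)\Sigma\}^{-1}+\varrho I\preceq\{I+(1-2\delta)\Sigma\}^{-1}.$$
Hence $M\succeq(1-2\delta)\Sigma$, and (18) gives the required bound.

*Theorem 2(a).* Use one row stratum and one column stratum, with common probability $\pi$. For $A\in\mathcal A_2(a)$ and $a\le\sigma$, (16) shows that Lemma 4(b) applies with $\alpha=1$. Therefore
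$$\chi\pi V\le\operatorname{tr}(\Sigma\bar P)+\operatorname{tr}\{S_0\phi(\bar P)\}\le m_1+r.$$
The rows give $m_2+r$ in the same way. The bound also covers $\mathcal A_\infty(a)\subset\mathcal A_2(a)$. If $a>\sigma$, first add independent noise of variance $a^2-\sigma^2$ to the data.

*Theorem 2(b).* By Lemma 4(a), $\operatorname{tr}(q_{\rm r}^+E_{\rm c})$ and $\operatorname{tr}(q_{\rm r}\Phi_{\rm c})$ are $O(n_2/\theta)$, while $\operatorname{tr}(q_{\rm c}\Phi_{\rm r})=O(n_1/\theta)$. By (17), the bound (15) is at most
$$\frac{n_1}{\chi\pi}\operatorname{tr}(\Sigma_s\bar P_s)+o(n_1/\theta).$$
These matrices have dimension at most $r$. Write $S_0=\sum\lambda_lh_lh_l^\top$ with $|h_l|^2\le a^2/\sigma^2$. Replace each $\lambda_l$, and each Bernoulli variable, by a Poisson variable with the same mean. This is an increase in the convex order, so it cannot decrease $\operatorname{tr}(\Sigma_s\bar P_s)$. The trace is therefore at most $\Psi_r(a^2/\sigma^2)$.

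In each case, multiply by $\sigma_*^2$, apply (10), and let $\delta\to0$.

### S5. Unknown Probabilities and Corollary 1

Under C5, choose any partition with the sizes in C4 on whose cells $\hat\Theta$ varies by a factor of at most $1+2\delta$. Use $\hat\Theta$ in place of $\Theta$ in Section 3.1, and multiply the retention probabilities for $\Omega_2$ by $1+C\zeta$.

The conditional probabilities for $\Omega_2$ are then $\pi'_{ij}\in[\pi_{ij},(1+C'\zeta)\pi_{ij}]$. Those for $\Omega_3$ are constant up to a factor $1+o(1)$, which suffices for (10). Two further changes are needed.

In heavy rows and columns, delete each position of $\Omega_2$ independently with probability $1-\pi_{ij}/\pi'_{ij}$. This restores the law used above. By (9), the number deleted is whp at most $C\zeta\nu^{1/4}rn\log^3n+C\log n\le\xi rn$. We allow the advice to list up to $\eta rn$ deletions, which preserves the bound on $|\mathcal L|$.

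In the light rows, the covariance bound for $w_j$ grows by a factor $1+O(\zeta)$. In addition, $w_j$ acquires the mean $b_j=\sum_{i\in\mathcal I}(\pi'_{ij}-\pi_{ij})D_{ij}\hat f_i$. By the Cauchy–Schwarz inequality and (9),
$$\sum_{j\in t_b}b_jb_j^\top\preceq C\zeta^2\theta_L\|D\|_F^2\,Q\preceq\xi(n_1\wedge n_2)Q.$$
Now use $(x+y)(x+y)^\top\preceq(1+c)xx^\top+(1+1/c)yy^\top$ with $c=\xi^{1/2}$. It shows that the final bound in (13) still holds. Row calls are treated in the same way, and the rest of the proof changes only in $C_0$.

For Corollary 1, note that $\log\theta_{ij}$ is a 1-Lipschitz function of the right side of (5). This bounds $\kappa$. Partition the two supports into finitely many small cells and discard the null cells. The strong law of large numbers then gives C4.

For C5, put $x_i=(1,\tilde x_i^\top)^\top$. For each $j$, minimize the convex function
$$\gamma\mapsto\sum_i\big[\delta\log\{1+\exp(x_i^\top\gamma)\}-1\{(i,j)\in\Omega_1\}\,x_i^\top\gamma\big].$$
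By Bernstein's inequality, its gradient at the true parameter is whp $O\{(n_1\theta_L\log n)^{1/2}\}$, uniformly in $j$. On the unit ball around that parameter its Hessian is at least $cn_1\theta_LI$. The estimation error is therefore $O[\{\log n/(n_1\theta_L)\}^{1/2}]=o(\zeta)$. ∎

### S6. Lower Bounds in Theorems 1 and 2

We use Gaussian priors that lie in the class whp. Estimators may be clipped to $[-\log n,\log n]$. By the Cauchy–Schwarz inequality, the exceptional event then contributes $o(1)$ to the total Bayes risk.

*Theorems 1 and 2(a).* Raise $\theta_{ij}$ to its maximum on each cell $s\times t$. This increases the Fisher information and decreases $\Gamma$ by a factor of at most $1+\delta$. We may thus assume that $\Theta$ is constant on cells, and also that $X^\top X=I$.

We first spread out the maximizing subspace. Let $(X,U^0)$ be an orthonormal basis attaining $\Gamma_1^*$, and let a subscript $s$ select the rows in $s$. Let $\Pi_s$ project onto the left singular vectors of $X_s$ whose singular values are at least $1/\log n$.

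Choose an orthonormal $r$-frame $O_s$ orthogonal to $X_s$, with squared row norms at most $Cr\log n/n_1$. A uniformly random frame has this property whp. Set
$$U_s=\Pi_sU_s^0+O_s\{U_s^{0\top}(I-\Pi_s)U_s^0\}^{1/2}.$$
Then $U_s^\top U_s=U_s^{0\top}U_s^0$ and $\|X_s^\top(U_s-U_s^0)\|\le1/\log n$.

It follows that $F=(X,U)$ satisfies $\|F^\top F-I\|=o(1)$ and $\Gamma_1(\mathcal C(F))=\{1+o(1)\}\Gamma_1^*$. Its squared row norms are at most $r\log^Cn/n_1$. Construct $G=(Z,V)$ in the same way. After multiplying $U$ by a typical random orthogonal matrix, we also have $\max|(UV^\top)_{ij}|\le\{r/(n_1n_2)\}^{1/2}\log^Cn$.

Let $\Delta_1=(\tilde\beta,\Delta_U)$ and $\Delta_2=(\beta^\top,\Delta_V)$ have independent $N(0,v)$ entries, where $v=\log n/\theta_L$. With $b^2=nv\log n$, put
$$\begin{aligned}A&=X\beta+\tilde\beta Z^\top+b(U+\Delta_U/b)(V+\Delta_V/b)^\top\\&=bUV^\top+\Delta_1G^\top+F\Delta_2^\top+\Delta_U\Delta_V^\top/b.\end{aligned}$$
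Whp, each term in the last line has entries at most $\nu^{-1/2}\log^Cn=o(1)$.

The column space of $A$ lies in that of $(F,\Delta_1/\sqrt{vn_1})$. Whp this matrix has singular values $1+o(1)$ and squared row norms at most $r\log^Cn/n_1$. The same holds for the row space. Hence $A$ lies in all three classes whp.

The van Trees inequality (Gill and Levit 1995) states that
$$\mathsf E\|\hat A-A\|_F^2\ge\operatorname{tr}\{J(\mathcal F+I/v)^{-1}J^\top\}.$$
Here $J$ is the prior mean of the derivative of $A$ in $(\Delta_1,\Delta_2)$, and $\mathcal F$ is the prior mean of the Fisher information. In our case $J(\Delta_1,\Delta_2)=\Delta_1G^\top+F\Delta_2^\top$.

The derivative of the quadratic term has mean zero. It adds at most $(\kappa\theta_Lvn/b^2)I$ to $\sigma^2\mathcal F$. With $\Theta$ acting by entrywise multiplication, we obtain
$$\sigma^2(\mathcal F+I/v)\preceq J^\top\Theta J+o(\theta_L)I.$$

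By (8), we may restrict to the subspace on which $F_s^\top\Delta_{1,s}=0$ for all $s$. There the cross terms vanish in both $J^\top J$ and $J^\top\Theta J$. Each column $j$ contributes the pair of blocks $(F^\top F,\,F^\top\Theta_{\cdot j}F)$. Each row stratum contributes at least $|s|-k=\{1-o(1)\}|s|$ copies of the corresponding pair for $G$. The bound is therefore at least $\{1-o(1)\}\sigma^2\Gamma$.

*Theorem 2(b).* Take a design that nearly attains (6). By continuity we may assume $|h_l|^2<a^2/\sigma^2$ for all $l$. Give $\lfloor\lambda_l/\theta\rfloor$ columns the loading $g_j=\sigma h_l$, and give the other columns loading zero.

Let $A_{ij}=f_i^\top g_j$, with independent $f_i\sim N(0,I_r)$. Since $n_2\theta\gg\log n$, we have $A\in\mathcal A_2(a)$ whp.

In a given row, the numbers of observed columns of each loading converge to independent Poisson variables with means $\lambda_l$. The posterior covariance of $f_i$ is $(I+H)^{-1}$, where $H$ is formed from these counts. The total Bayes risk is thus
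$$\{1+o(1)\}\frac{n_1\sigma^2}{\theta}\operatorname{tr}\{\mathsf EH\cdot\mathsf E(I+H)^{-1}\}.\qquad∎$$

### S7. Proofs of the Propositions

*Proposition 1.* The uniform case is immediate. By (8), $(O^\top\Theta_{\cdot j}O)^{-1}\preceq O^\top\Theta_{\cdot j}^{-1}O$. Splitting $O$ into a basis of $\mathcal C(X)$ and $r$ further vectors gives the upper bound.

For the lower bound, let $s$ contain a row attaining $R_1$. Adjoin to $X$ an orthonormal $r$-frame that is supported on $s$ and orthogonal to $X$. Raise each $\theta_{ij}$ with $i\in s$ to its maximum over $s$. The information matrices become block diagonal, and so
$$\Gamma_1^*\ge\{\Gamma_1(\mathcal C(X))+rR_1\}/(1+\delta).$$
For group indicators, $\mathcal C(X)$ is invariant under every $\Theta_{\cdot j}$, so the two covariate terms coincide. ∎

*Proposition 2(a) and (b).* Using designs on $r$ orthogonal axes gives $\Psi_r\ge r\Psi_1$. For $r=1$,
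$$\mathsf E(1+H)^{-1}=\int_0^\infty\exp\Big\{-x-\sum_l\lambda_l(1-e^{-xh_l^2})\Big\}dx.$$
By concavity, for fixed $\mathsf EH$ this is largest when every $h_l^2=\alpha$. This proves (b).

For $\alpha\le1$, comparing the two parts of Theorem 2 gives $\Psi_r=r$. For $\tau=1/\alpha<1$, Jensen's inequality gives
$$\mathsf E\frac{\lambda}{\tau+N}=1-e^{-\lambda}+\mathsf E\frac{\lambda(1-\tau)}{(\tau+N)(1+N)}\ge1-e^{-\lambda}+\frac{\lambda(1-\tau)}{(1+\lambda)^2}.$$
This exceeds $1$ for large $\lambda$, which proves (a).

*Proposition 2(c).* The lower bound follows from (b) by taking $\lambda=1$ and keeping only the term $N=0$.

The notation in the rest of this proof is local. Put $\tau=1/\alpha$ and $v_l=h_l/\sqrt\alpha$, so that $|v_l|\le1$. Let $N_l(t)$, $0\le t\le1$, be independent Poisson processes with rates $\lambda_l$. Set $P=\{I+H(t)\}^{-1}$ and $p_l=v_l^\top Pv_l$, and define
$$g(t)=\mathsf E\sum_l\lambda_lp_l,\qquad k(t)=\mathsf E\operatorname{tr}P,\qquad u(t)=\mathsf E\sum_l\frac{\lambda_lp_l^2}{\tau+p_l}.$$
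The objective in (6) is $\alpha g(1)$.

An arrival of type $l$ lowers $P$ by $Pv_lv_l^\top P/(\tau+p_l)$. The Poisson identity $\mathsf EN\psi(N)=\mathsf EN\cdot\mathsf E\psi(N+1)$ gives
$$r-k=\mathsf E\operatorname{tr}(HP)=t\,\mathsf E\sum_l\frac{\lambda_lp_l}{\tau+p_l}.$$
Hence $g-u\le\tau r/t$ and $tg\le(1+\tau)(r-k)$. Also $-k'\ge u$, because $v_l^\top P^2v_l\ge p_l^2$.

Next put $W=\sum_l\lambda_l(\tau+p_l)^{-1/2}P^{1/2}v_lv_l^\top P^{1/2}$. Symmetrizing in the two indices gives
$$-g'=\mathsf E\sum_{l,l'}\lambda_l\lambda_{l'}\frac{(v_l^\top Pv_{l'})^2}{\tau+p_l}\ge\mathsf E\|W\|_F^2\ge\mathsf E\{2\operatorname{tr}(WP^{1/2})-\operatorname{tr}P\}\ge2u-k.$$
The last step uses $v_l^\top P^{3/2}v_l\ge p_l^{3/2}$. Combining these inequalities,
$$\frac{d}{dt}\big[e^t\{tg+(1-t)k\}\big]\le e^t(1+t)(g-u)\le\frac{2e\tau r}{t}.$$
At $t=\tau$ the expression in brackets is at most $e^\tau(1+\tau)r$. Integrating from $\tau$ to $1$ yields
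$$\alpha g(1)\le r\{e^{\tau-1}(\alpha+1)+2\log\alpha\}\le r(\alpha/e+2+2\log\alpha).\qquad∎$$
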